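\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\SK}{\mathsf{SK}}
\newcommand{\CNF}{\mathsf{CNF}}
\newcommand{\DNF}{\mathsf{DNF}}
\newcommand{\Lev}{\mathcal{E}}
\newcommand{\LOG}{\mathbf{L}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\coNP}{\mathbf{coNP}}
\newcommand{\PSPACE}{\mathbf{PSPACE}}
\newcommand{\EXP}{\mathbf{EXP}}
\newcommand{\NEXP}{\mathbf{NEXP}}
\newcommand{\SigP}[1]{\Sigma^{\mathrm{P}}_{#1}}
\newcommand{\PiP}[1]{\Pi^{\mathrm{P}}_{#1}}
\newcommand{\SigE}[1]{\Sigma^{\mathrm{E}}_{#1}}
\newcommand{\PiE}[1]{\Pi^{\mathrm{E}}_{#1}}
\newcommand{\red}{\leq^{\mathrm{log}}_{\mathrm{m}}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\ct}{\mathrm{ct}}

\begin{document}

\title{A Prefix Classification of Second-Order QBF\\ with Skolem Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
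\titlerunning{A Prefix Classification of Second-Order QBF}
\institute{}
\maketitle

\begin{abstract}
Boolean formulas with function quantifiers give complete problems for the exponential hierarchy. This work treats their \emph{Skolem fragment}, where each function symbol is applied to one fixed tuple of propositions. Its complexity is determined for every fixed sequence of function quantifiers and every fixed sequence of propositional quantifier blocks, with arbitrary, CNF and DNF matrices. Each of these problems is in logarithmic space, or is complete for $\PSPACE$ or for a level of the polynomial or exponential hierarchy. In particular, with one propositional block, $k+2$ function symbols reach the $k$-th exponential level in both normal forms, whereas $k+1$ symbols stay within level $k-1$. The classification sharpens the completeness theorems of L\"uck and answers his question on the role of CNF and DNF in this fragment.
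\end{abstract}

\section{Introduction}

For quantified Boolean formulas, the number of quantifier blocks determines a level of the polynomial hierarchy \cite{stockmeyer,wrathall}. If the quantifiers range over Boolean functions, one obtains the levels $\SigE{k}$ and $\PiE{k}$ of the exponential hierarchy instead, as shown by Lohrey \cite{lohrey} and L\"uck \cite{lueck}. L\"uck proved that $k$ function symbols followed by one block of propositional quantifiers are complete for the $k$-th level, both in CNF and in DNF. That theorem lets a symbol occur with many different argument tuples.

A Skolem function, like an existential variable in the \emph{Dependency QBF} (DQBF) of Peterson, Reif and Azhar \cite{pra}, has only one argument tuple. Under this restriction L\"uck obtained completeness with $k$ symbols, four propositional blocks and a DNF matrix. He asked whether the underlying simulation needs four alternations, and what effect the normal forms have.

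Later work went in two directions. Hannula, Kontinen, L\"uck and Virtema showed that one propositional block suffices if the number of function symbols may grow with the input \cite{hklv16}. In the same setting they classified most Horn and Krom fragments \cite{hklv21}. A bounded number of symbols has been studied for DQBF, where all functions are existential. Fung and Tan \cite{ft} proved $\PSPACE$-completeness for two symbols and $\NEXP$-completeness for three. Cheng, Fung, Jiang, Slivovsky and Tan \cite{cfjst} extended this to DNF matrices. They also studied CNF matrices, where they obtained $\NEXP$-completeness with six symbols. None of these results classifies the fragments in which boundedly many Skolem functions are quantified in alternation.

\subsubsection*{Contribution.}

We classify the Skolem fragment, without nested function terms, for every fixed function prefix, every fixed sequence of propositional blocks, and arbitrary, CNF and DNF matrices (Theorem~\ref{thm:main}). No case remains open. Purely existential prefixes are proved along with the others as base cases. The contribution lies in the prefixes with alternation.

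One consequence is the exact cost of carrying L\"uck's first theorem over to Skolem functions: with one propositional block, two more symbols are needed and suffice, in either normal form. If only $k$ symbols are allowed, two propositional blocks suffice for a suitable normal form, and three suffice for DNF.

The number of function alternations turns out to be a poor guide to complexity. For instance, $k\geq4$ alternating function quantifiers that end with $\exists$, followed by one universal block, are complete only for level $k-3$. Moreover, with one universal propositional block, the function prefix $\forall^r\exists\exists$ is $\PiE{1}$-complete in DNF but $\coNP$-complete in CNF, for every fixed $r\geq1$. The main tool for the upper bounds in CNF is a probabilistic lemma that confines universal variables to polynomially many values (Lemma~\ref{lem:shrink}).

\section{Preliminaries}

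We assume familiarity with alternating Turing machines \cite{cks}. Hardness and completeness refer to logspace many-one reductions, written $\red$. For $k\geq1$, the class $\SigE{k}$ consists of the problems decidable in time $2^{n^{O(1)}}$ by an alternating machine with $k$ phases, the first one existential. The class $\PiE{k}$ consists of their complements, and $\SigE{0}=\PiE{0}=\EXP$.

\begin{definition}
A \emph{prefix} is a word over $\{\exists,\forall\}$. Its \emph{blocks} are its maximal runs of equal letters, and it is \emph{alternating} if all blocks have length one. For a prefix $w$ with $k\geq1$ blocks, let $\Lev(w)$ be $\SigE{k}$ if $w$ starts with $\exists$, and $\PiE{k}$ otherwise. Write $w^-$ for $w$ without its last block.
\end{definition}

The lower bounds start from a succinct version of the Cook--Levin theorem. An \emph{address} is a word $v\in\{0,1\}^n$, and $B_j$ is the set of addresses beginning with $1^{j-1}0$. A \emph{code} is a bit string $z$ that consists of three addresses $\ad_i(z)$, three sign bits $\sg_i(z)$, $i=1,2,3$, and some further bits.

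\begin{lemma}\label{lem:nf}
Let $Q_1\ldots Q_k$ be alternating with $Q_k=\exists$, and let $L\in\Lev(Q_1\ldots Q_k)$. From $x$ one can compute in logarithmic space a propositional formula $\gamma(z)$ over the bits of a code such that $x\in L$ if and only if
\[
Q_1X_1\ldots Q_kX_k:\ \text{(A) and (B)},
\]
where the $X_j$ range over Boolean functions on addresses, and
\begin{itemize}
\item[(A)] $X_k(v)=X_j(v)$ for all $j<k$ and $v\in B_j$;
\item[(B)] for every $z$ with $\gamma(z)$ there is an $i$ with $X_k(\ad_i(z))=\sg_i(z)$.
\end{itemize}
One can also compute a propositional formula $\theta$ such that the conjunction of (A) and (B) is equivalent to $\forall q\,\exists v\;\theta(q,v,X_1(v),\ldots,X_k(v))$, where $q$ is a tuple of propositions.
\end{lemma}

\begin{proof}
By \cite[Sect.~2]{lueck} and padding, there are a polynomial $p$ and a deterministic polynomial time machine such that $x\in L$ if and only if $Q_1y_1\ldots Q_ky_k$: the machine accepts $\langle x,y_1,\ldots,y_k\rangle$. Here all $y_j$ have length $2^{p(|x|)}$.

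Take the Cook--Levin 3CNF of this computation. For a sufficiently large polynomial $n$, give the bits of $y_j$, $j<k$, addresses in $B_j$, and all other variables addresses in $B_k$. As usual for succinct 3SAT (cf.\ \cite{py}), one can test in time polynomial in $|x|$ whether three addresses and signs form a clause. Let $\gamma$ be the Cook--Levin formula of this test. Its auxiliary variables are the further bits of a code. Then (A) and (B) say that $X_k$ satisfies the 3CNF and respects the words chosen earlier.

Finally put $q=(\mu,z)$ for a bit $\mu$, and let $\theta(q,v,t_1,\ldots,t_k)$ be
\begin{align*}
&\Big(\mu\land v=\ad_1(z)\land\bigwedge_{j<k}\big(v\in B_j\to(t_j\leftrightarrow t_k)\big)\Big)\\
{}\lor{}&\Big(\neg\mu\land\Big(\neg\gamma(z)\lor\bigvee_{i}\big(v=\ad_i(z)\land t_k=\sg_i(z)\big)\Big)\Big).
\end{align*}
The case $\mu=1$ expresses (A), and the case $\mu=0$ expresses (B).\qed
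\end{proof}

\begin{remark}
Conditions (A) and (B) are conjunctions of clauses over the values of the $X_j$. A machine can choose a clause universally, choose one of its literals existentially, and check it with one oracle query. So for fixed $k$ the single-query simulation of \cite[Sect.~5]{lueck} can be done by a $\PiP{2}$-machine, or by a $\SigP{2}$-machine if $Q_k=\forall$.
\end{remark}

\section{Second-order QBF with fixed prefixes}

\begin{definition}
Let $w=Q_1\ldots Q_c$ be a prefix and $\pi=Q'_1\ldots Q'_d$ a nonempty alternating prefix. A \emph{Skolem formula of type $(w,\pi)$} is a closed formula
\[
Q_1f_1\ldots Q_cf_c\;\;Q'_1\vec x_1\ldots Q'_d\vec x_d\;\;H.
\]
The $\vec x_j$ are possibly empty tuples of propositions, the $f_i$ range over Boolean functions, and the matrix $H$ is quantifier-free. Each $f_i$ has one tuple of propositions as its arguments in all of its occurrences.

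Write $\SK(w,\pi)$ for the set of true formulas of this type, and $\CNF(w,\pi)$ and $\DNF(w,\pi)$ for its restrictions to the two normal forms.
\end{definition}

Thus $w$ has one letter for each function symbol, and $\pi$ has one letter for each block of propositions. Both are fixed, while the arities and the lengths of the tuples depend on the input. For finite $n,m,d$, the simple formulas of L\"uck's fragment $\mathsf{QBSF}^{\mathrm{uniq}}(P^n_mQ^\omega_d)$ form a finite union of such types.

We may assume that no argument tuple repeats a variable and that no clause repeats an atom. An \emph{entry} of $f$ is a position in its truth table. An assignment to the propositions \emph{addresses} the entry given by the values of the arguments of $f$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item $\SK(w,\pi)\in\Lev(w)$ for nonempty $w$.
\item For each matrix form, the problem of type $(w',\pi')$ reduces to that of type $(w,\pi)$ if $w'$ and $\pi'$ are subsequences of $w$ and $\pi$.
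\item Exchanging $\exists$ with $\forall$, and CNF with DNF, yields a problem equivalent to the complement.
\item $\SK(w,\pi)$ reduces to $\DNF(w,\pi)$ if $\pi$ ends with $\forall$, and to $\CNF(w,\pi)$ if $\pi$ ends with $\exists$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1, guess the truth tables and evaluate the rest deterministically. For 2, insert unused quantifiers. For 3, negate the formula. For 4, use the Tseitin translation or its dual, and put the new propositions into the last block. No argument tuple changes.\qed
\end{proof}

It is therefore enough to classify $\DNF(w,\pi)$ and $\CNF(w,\pi)$ when $\pi$ ends with $\forall$. One more notion is needed for $\pi=\forall$.

\begin{definition}
The \emph{reduct} $w^*$ is obtained from $w$ by deleting a final $\forall$, or replacing a final $\forall\exists$ by $\exists$, for as long as one of these steps is possible.
\end{definition}

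A reduct is the empty word $\varepsilon$, is $\exists$, or ends with $\exists\exists$.

\begin{theorem}[Prefix classification]\label{thm:main}
Fix a nonempty prefix $w$ and an alternating prefix $\pi$ that ends with $\forall$. Then $\SK(w,\pi)$, $\DNF(w,\pi)$ and $\CNF(w,\pi)$ are complete for the classes in Table~\ref{tab}, except that the entry ``in $\LOG$'' asserts only membership. The cases where $\pi$ ends with $\exists$ are dual.
\end{theorem}

\begin{table}[t]
\centering
\caption{The classification. For each $\pi$ the first matching row applies. Here $u$ is any prefix, possibly empty, and $r\geq0$. Rows 1--5 are matched against $w^*$, the others against $w$.}\label{tab}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{rllll}
\toprule
& $\pi$ & function prefix & arbitrary or DNF & CNF\\
\midrule
1 & $\forall$ & $\varepsilon$, $\exists$ & $\coNP$ & in $\LOG$\\
2 & & $\exists\exists$ & $\PSPACE$ & $\coNP$\\
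3 & & $\forall^{r+1}\exists\exists$ & $\PiE{1}$ & $\coNP$\\
4 & & $u\forall\exists\exists$ & $\Lev(u\forall)$ & $\Lev(u\forall)$\\
5 & & $u\exists\exists\exists$ & $\Lev(u\exists)$ & $\Lev(u\exists)$\\
\midrule
6 & $\exists\forall$ & $\exists$ & $\SigP{2}$ & $\NP$\\
7 & & $\exists\exists$ & $\PSPACE$ & $\SigP{2}$\\
8 & & $\forall$, $\forall\exists$ & $\PiE{1}$ & $\SigP{3}$\\
9 & & $\forall^r\exists\forall$ & $\Lev(w)$ & $\Lev(w^-)$\\
10 & & $u\forall\exists$, $u\forall\exists\exists$ & $\Lev(w^-)$ & $\Lev(w^-)$\\
11 & & all others & $\Lev(w)$ & $\Lev(w)$\\
\midrule
12 & $\forall\exists\forall$ & $\forall$ & $\PiE{1}$ & $\PiP{4}$\\
13 & & $\forall^r\exists\forall$ & $\Lev(w)$ & $\Lev(w^-)$\\
14 & & all others & $\Lev(w)$ & $\Lev(w)$\\
\midrule
15 & $|\pi|\geq4$ & all & $\Lev(w)$ & $\Lev(w)$\\
\bottomrule
\end{tabular}
\end{table}

The proof is assembled in Section~\ref{sec:complete}. Several constructions use the familiar device of storing many functions in one (cf.\ \cite{lueck,cfjst}). Give $f$ a private tuple $\vec\imath$ of additional \emph{index} arguments, quantified in the final universal block. The functions obtained by fixing $\vec\imath$ are the \emph{slices} of $f$. A clause with at most one slice of each symbol can be written as an ordinary clause: replace slice number $t$ by $f$ and add the literals that express $\vec\imath\neq t$.

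Since $\forall$ distributes over conjunction, the slices behave like separate symbols that are quantified in the place of $f$ and share its other arguments. The only restriction is that \emph{a clause may not contain two slices of the same symbol}.

\section{Fragments with collapsing function quantifiers}

This section contains the upper bounds. We first justify the reduct. Its first deletion step is due to Hannula et al.\ \cite[Thm.~3.12]{hklv16}.

\begin{lemma}\label{lem:reduct}
For each matrix form, the problems of types $(w,\forall)$ and $(w^*,\forall)$ are logspace equivalent.
\end{lemma}

\begin{proof}
As $w^*$ is a subsequence of $w$, one direction is clear. For the other, it suffices to simulate each deletion step for arbitrary and for CNF matrices. Fix the interpretations of all earlier symbols.

In $\forall g\,\forall\vec y\,H$, the atom of $g$ can be replaced by a new universal proposition.

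Now consider $\forall g\,\exists f\,\forall\vec y\,H$. Let $\Lambda$ consist of the two constants and the literals over the arguments of $g$. We claim that the formula is equivalent to
\[
\bigwedge_{\lambda\in\Lambda}\exists f\,\forall\vec y\;H[g/\lambda].
\]
It clearly implies this conjunction. Conversely, suppose that no $f$ works for some interpretation $G$ of $g$. Then some entry of $f$ has no admissible value. So there are assignments $s_0,s_1$ addressing this entry such that $H$ is false under $s_i$ and $G$ when the atom of $f$ has value $i$. Some $\lambda\in\Lambda$ agrees with $G$ under both assignments: take a constant if the two values of $G$ coincide, and otherwise a literal on which the two addressed entries of $g$ differ. The conjunct of $\lambda$ is false.

The conjunction can be written with one symbol $f$ by using a separate slice for each $\lambda$. This preserves CNF.\qed
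\end{proof}

The next lemma rests on the expansion of Fung and Tan \cite{ft}. A similar removal of the last block appears in \cite[Thm.~20]{hklv21}.

\begin{lemma}\label{lem:krom}
$\SK(\exists,\forall)\in\coNP$, $\SK(\exists,\exists\forall)\in\SigP{2}$ and $\SK(\exists\exists,\exists\forall)\in\PSPACE$. For every $u$, we have $\SK(u\forall\exists\exists,\exists\forall)\in\Lev(u\forall)$.
\end{lemma}

\begin{proof}
With one existential symbol, falsity is witnessed by two assignments $s_0,s_1$ as above. An existential block of propositions commutes with existential function quantifiers and can be guessed first. This gives the first two claims.

With two final existential symbols, fix the earlier functions and the existential propositions. Each assignment to the universal propositions forbids some pairs of values for two entries. What remains is thus a 2CNF of exponential size. It can be decided in deterministic exponential time, which gives the last claim. If there are no earlier functions, its implication graph can be searched in polynomial space.\qed
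\end{proof}

\subsubsection*{Restricting the universal propositions.}

The remaining bounds use the CNF condition. Let $H$ have $m\geq1$ clauses, $\ell$ propositions and a fixed number of function symbols. Select some of these symbols, $g_1,\ldots,g_r$, and a set $Y$ of propositions.

Divide $Y$ into \emph{regions}, where two variables share a region if they are arguments of the same symbols. The number of regions is bounded by a constant. Put
\[
N=2\ell+2,\qquad \rho=4^r\big\lceil\log_2(2Nm^24^\ell)\big\rceil,\qquad M=N\rho.
\]
For a region $\alpha$ and clauses $C,C'$, possibly equal, let $K_\alpha(C,C')$ be the set of assignments to $\alpha$ that falsify all literals over $\alpha$ in both clauses.

Start with $U_\alpha=\emptyset$. While some $K_\alpha(C,C')$ has at least one but fewer than $2M$ elements outside $U_\alpha$, add these elements to $U_\alpha$. Each set is used at most once, so $|U_\alpha|\leq2Mm^2$. Obtain $V_\alpha$ from the final $U_\alpha$ by adding $2M$ elements of $K_\alpha(C,C')\setminus U_\alpha$ whenever this difference is nonempty. Then $V=\prod_\alpha V_\alpha$ is a set of \emph{polynomially many} assignments to $Y$, and it is computable in exponential time.

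We use the following terms.
\begin{itemize}
\item An \emph{instance} $(C,s)$ consists of a clause and an assignment to all propositions that falsifies the propositional literals of $C$. For an interpretation $G$ of $g_1,\ldots,g_r$, it is \emph{$G$-live} if the literals of these symbols in $C$ are false as well.
\item A value on a region $\alpha$ is \emph{free} if it lies outside $U_\alpha$. An entry is \emph{free} if it has a free value on some region among its arguments.
\item A \emph{copy} of $(C,s)$ is an instance $(C,\tilde s)$ obtained by replacing each free value of $s$ by an element of the respective $V_\alpha\setminus U_\alpha$.
\item A sequence of copies is \emph{scattered} if its members are pairwise distinct on every region where $s$ is free. If there is no such region, the sequence just repeats $(C,s)$.
\end{itemize}
A copy agrees with $s$ outside $Y$, and its restriction to $Y$ lies in $V$. If $s$ addresses a free entry of some symbol, then scattered copies address distinct free entries of it. Otherwise all copies address the same entry as $s$.

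\begin{lemma}\label{lem:shrink}
For every $G$ there is a $G'$ with the following property. Any two $G$-live instances $(C,s)$ and $(C',s')$ have scattered sequences $(C,s_t)_{t\leq N}$ and $(C',s'_t)_{t\leq N}$ of $G'$-live copies such that, for every $t$ and every function symbol, $s_t$ and $s'_t$ address the same entry if and only if $s$ and $s'$ do.
\end{lemma}

\begin{proof}
For each pair of $G$-live instances we fix $M$ candidate pairs $(s_t,s'_t)$, region by region. Suppose that $s$ and $s'$ have the same free value on $\alpha$. Then $K_\alpha(C,C')\not\subseteq U_\alpha$. Choose $M$ distinct free elements of $K_\alpha(C,C')\cap V_\alpha$, and give the $t$-th one to both $s_t$ and $s'_t$.

Suppose that $s$ and $s'$ differ on $\alpha$. If $s$ is free there, choose $M$ free replacements from $K_\alpha(C,C)\cap V_\alpha$. If $s'$ is free there, choose $M$ from $K_\alpha(C',C')\cap V_\alpha$. By the construction of $V_\alpha$, all chosen values can be distinct.

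Now $s_t$ and $s'_t$ agree on exactly those regions on which $s$ and $s'$ agree, which gives the statement about entries. Moreover, no free value on a region is used for two different $t$.

Let $G'$ agree with $G$ on entries that are not free, and fill the free entries with independent uniform bits. For the $t$-th candidate pair to be $G'$-live, at most $2r$ free entries must have prescribed values. These prescriptions are consistent. Indeed, if $s_t$ and $s'_t$ address the same entry, then so do $s$ and $s'$, and both of those instances are $G$-live. Hence the pair is $G'$-live with probability at least $4^{-r}$. Different $t$ involve disjoint sets of free entries, so these events are independent.

Split the candidates into $N$ groups of size $\rho$. A given group contains no live pair with probability at most
\[
(1-4^{-r})^\rho\leq\frac1{2Nm^24^\ell}.
\]
There are at most $m^24^\ell$ pairs of instances. By the union bound, for some $G'$ every group of every pair contains a live candidate. Take one from each group.\qed
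\end{proof}

\begin{theorem}\label{thm:conp}
For every fixed $r\geq0$, $\CNF(\forall^r\exists\exists,\forall)\in\coNP$.
\end{theorem}

\begin{proof}
Consider $\forall g_1\ldots\forall g_r\,\exists e\,\exists f\,\forall\vec y\,H$. The \emph{residue} of an instance is the clause over the addressed entries that is formed by its $e$- and $f$-literals. It has at most two literals. The formula is false if and only if, for some $G$, the residues of the $G$-live instances are unsatisfiable.

As a certificate of falsity we use a list of instances that make consistent demands on $g_1,\ldots,g_r$ and have unsatisfiable residues. Such a list can be checked in polynomial time. It remains to show that a false formula has a short one.

Let $G$ witness falsity. Instances that differ on a common argument of $e$ and $f$ share no entry of these symbols. So we can fix the values of the common arguments such that the residues of the $G$-live instances with these values form an unsatisfiable set $\Gamma$. Only instances with these values are considered below. Let $Y$ consist of the remaining arguments of $e$, and take $G'$ from Lemma~\ref{lem:shrink}. Let $\Gamma'$ be the set of residues of the $G'$-live instances whose restriction to $Y$ lies in $V$.

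We claim that $\Gamma'$ is unsatisfiable. Fix any interpretation of $f$. It cannot be extended to a solution of $\Gamma$, so one of two things happens. Either it falsifies a residue without an $e$-literal, or two instances address the same entry of $e$ with opposite signs and neither is satisfied by $f$. Copies address the same entries of $f$ as their originals, and the lemma preserves coincidence of the entries of $e$. Thus the same obstruction occurs in $\Gamma'$.

If $\Gamma'$ contains the empty clause, one instance is a certificate. Otherwise its implication graph has simple paths from some literal to its negation and back, and the clauses on these paths are unsatisfiable \cite{apt}. At most $|V|$ entries of $e$ occur in $\Gamma'$. An edge between two $f$-literals stems from a unit clause and joins complementary literals. Hence a simple path has no three consecutive $f$-literals, and both paths have length $O(|V|)$.\qed
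\end{proof}

We will also use the following \emph{row exchange}. Let $\vec x_g$ be some of the arguments of $g$. The entries belonging to one value of $\vec x_g$ form a \emph{row}. If $\psi$ reads only the row selected by $\vec x_g$, then $\forall g\,\exists\vec x_g\,\psi$ is equivalent to $\exists\vec x_g\,\forall g\,\psi$, because falsifying rows can be combined into one function.

\begin{theorem}\label{thm:drop}
For every fixed $r\geq0$, $\CNF(\forall^r\exists\forall,\forall\exists\forall)\in\Lev(\forall^r\exists)$.
\end{theorem}

\begin{proof}
Let
\[
\varphi=\forall g_1\ldots\forall g_r\,\exists h\,\forall g\;\forall\vec z\,\exists\vec x\,\forall\vec y\;H,
\]
and let $Y$ be the set of variables in $\vec y$. Write $\varphi_V$ for the statement in which $\vec y$ ranges only over $V$. Clearly $\varphi$ implies $\varphi_V$.

For the converse, let $G$ witness that $\varphi$ is false, and take $G'$ from Lemma~\ref{lem:shrink}. Let $h'$ be any interpretation of $h$. Call a $G$-live instance \emph{robust} if it has a scattered sequence of $N/2$ copies that are $G'$-live and contain no $h$-literal true under $h'$. By the lemma, $G$-live instances without an $h$-literal are robust.

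Suppose that two $G$-live instances address the same entry of $h$ with opposite signs. In each of their $N$ pairs of copies, $h'$ falsifies one of the two $h$-literals. So at least one of the two instances is robust. Consequently there is an interpretation $h_0$ that satisfies the $h$-literals of all $G$-live instances that are not robust.

By the choice of $G$, there are an interpretation $g_0$ and a value of $\vec z$ such that, for each value of $\vec x$, some instance $(C,s)$ with these values is false under $G,h_0,g_0$. This instance is $G$-live, and it is robust by the choice of $h_0$. Let $g'$ agree with $g_0$ on entries that are not free, and fill the free entries with independent uniform bits.

If $C$ has no $g$-literal, or the entry of $g$ addressed by $s$ is not free, then all $N/2$ copies are false under $G',h',g'$. Otherwise the copies address distinct free entries of $g$, and one of them is false with probability $1-2^{-N/2}$. There are at most $2^\ell<2^{N/2}$ values of $\vec x$, so some $g'$ provides a false copy for each of them. Copies retain $\vec z$ and $\vec x$ and have their $\vec y$ in $V$. Since $h'$ was arbitrary, $G'$ witnesses that $\varphi_V$ is false.

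To decide $\varphi_V$, guess the tables of $g_1,\ldots,g_r$ universally and that of $h$ existentially. Move $\forall\vec z$ in front of $\forall g$, and apply the row exchange to the arguments of $g$ that lie in $\vec x$. Once these and $\vec z$ are fixed, at most $|V|$ entries of $g$ can be addressed. Each remaining quantifier therefore has only exponentially many relevant values, and the evaluation takes deterministic exponential time.\qed
\end{proof}

\begin{lemma}\label{lem:phup}
The following memberships hold:
\begin{gather*}
\CNF(\exists,\forall)\in\LOG,\qquad \CNF(\exists,\exists\forall)\in\NP,\qquad \CNF(\exists\exists,\exists\forall)\in\SigP{2},\\
\CNF(\forall\exists,\exists\forall)\in\SigP{3},\qquad \CNF(\forall,\forall\exists\forall)\in\PiP{4}.
\end{gather*}
\end{lemma}

\begin{proof}
A formula $\exists f\,\forall\vec y\,H$ is false exactly if some clause has no $f$-literal, or if two clauses have opposite $f$-literals and no argument of $f$ occurs in them with opposite signs. This is testable in logarithmic space. The second and third claims follow from this and from Theorem~\ref{thm:conp} by guessing the existential propositions.

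For $\forall g\,\exists f\,\exists\vec x\,\forall\vec y\,H$, use the row exchange to guess and substitute the arguments of $g$ that lie in $\vec x$. Let $\vec x'$ be the rest of $\vec x$. A \emph{conflict} consists of two clauses, possibly equal, each with an assignment to $\vec y$ that falsifies its $\vec y$-literals and its $g$-literal. We further require that neither clause has an $f$-literal, or that the $f$-literals are opposite and the assignments agree on the arguments of $f$ in $\vec y$.

For given $g$ and $\vec x'$, no $f$ works if and only if $\vec x'$ falsifies all $\vec x'$-literals in the clauses of some conflict. This condition depends only on the pair of clauses, so one conflict per pair suffices. The remaining formula is thus false if and only if there is a list of at most $m^2$ conflicts, with consistent demands on $g$, such that every $\vec x'$ meets the condition for one of them. This is a $\SigP{2}$ property, and the fourth claim follows. For the last claim, move the first universal block in front of $\forall g$ and apply the fourth.\qed
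\end{proof}

\section{Fragments that reach a given level}

We turn to the lower bounds. By Lemma~\ref{lem:basic}.2, each block that supplies one function $X_j$ of Lemma~\ref{lem:nf} may be assumed to consist of a single symbol. The second part of Lemma~\ref{lem:nf} and duality give the first bound at once.

\begin{lemma}\label{lem:two}
For every $u$, $\SK(u\exists,\forall\exists)$ is $\Lev(u\exists)$-hard and $\SK(u\forall,\exists\forall)$ is $\Lev(u\forall)$-hard.
\end{lemma}

In a CNF that ends with a universal block, an implication with a complex premise cannot be written down directly. We decompose it as in a series-parallel switching network. Let $\delta$ be a propositional formula in negation normal form. To \emph{unfold} $S\land\delta\to T$, proceed recursively:
\begin{itemize}
\item for $\delta=\delta_1\lor\delta_2$, use $S\land\delta_1\to T$ and $S\land\delta_2\to T$;
\item for $\delta=\delta_1\land\delta_2$, use $S\land\delta_1\to A$ and $A\land\delta_2\to T$ with a new atom $A$.
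\end{itemize}
The result is a logspace computable set of implications $S'\land\lambda\to T'$ with literals $\lambda$. By induction, the new atoms can be given values that satisfy all of them if and only if $S\land\delta\to T$ holds.

\begin{lemma}\label{lem:guard}
Let $e,e'$ be existential symbols with the same arguments, apart from their indices, and let $\delta$ be a propositional formula over these arguments. One can compute in logarithmic space clauses over slices of $e,e'$ that force a slice $T$ of $e$ to be true wherever $\delta$ is true. The clauses are satisfied everywhere by $T=\delta$ and fixed values of the auxiliary slices.
\end{lemma}

\begin{proof}
Unfold $1\land\delta\to T$. Give each atom a slice in $e$ and a slice in $e'$, and state their equivalence in two clauses. In each implication use the slice of $e$ in the premise and the slice of $e'$ in the conclusion.\qed
\end{proof}

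\begin{lemma}\label{lem:phlow}
The problems $\CNF(\exists\exists,\forall)$, $\CNF(\exists\exists,\exists\forall)$, $\CNF(\forall,\exists\forall)$ and $\CNF(\forall,\forall\exists\forall)$ are hard for $\coNP$, $\SigP{2}$, $\SigP{3}$ and $\PiP{4}$, respectively.
\end{lemma}

\begin{proof}
Adding the clause $\neg T$ in Lemma~\ref{lem:guard} expresses $\forall\vec y\,\neg\delta$ and $\exists\vec x\,\forall\vec y\,\neg\delta$, respectively. For the other claims, let $\psi$ be in CNF. Then $\forall\vec z\,\exists\vec x\,\forall\vec y\,\exists\vec x'\,\psi$ is equivalent to
\[
\forall g\;\forall\vec z\;\exists\vec x\,\vec y\,\vec x'\;\forall\vec\imath\;\Big(\psi\land\bigwedge_j\big(y_j\leftrightarrow g_j(\vec z,\vec x)\big)\Big),
\]
where the $g_j$ are slices of $g$. This gives $\PiP{4}$-hardness, and $\SigP{3}$-hardness for empty $\vec z$ \cite{stockmeyer,wrathall}.\qed
\end{proof}

\begin{theorem}\label{thm:ea}
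The problem $\CNF(w,\exists\forall)$ is
\begin{enumerate}
\item $\Lev(u\exists)$-hard if $w=u\exists\forall$;
\item $\Lev(w)$-hard if $w$ ends with $\forall\forall$;
\item $\Lev(u\forall)$-hard if $w$ begins with $u\forall$ and contains at least two letters $\exists$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Lemmas~\ref{lem:two} and~\ref{lem:basic}.4, $\CNF(u\exists,\forall\exists)$ is $\Lev(u\exists)$-hard. Replace its suffix $\forall\vec z\,\exists\vec x\,H$ by $\forall g\,\exists\vec z\,\vec x\,\forall\vec\imath\,(H\land\bigwedge_j(z_j\leftrightarrow g_j))$, where the $g_j$ are nullary slices.

For 2 and 3, apply Lemma~\ref{lem:nf} to the complement of a language $L$ in the stated class. Then $x\in L$ if and only if $Q_1X_1\ldots\forall X_k$: (A) or (B) fails. In both constructions the existential block contains an address $v$, a code $z$, some auxiliary bits, and the Tseitin variables for a condition on them.

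2. Give all $X_j$ the argument $v$. The additional universal symbol has three slices $Z_i(z)$. Copy their values into existential bits, using two clauses each. The condition is that one of the following holds:
\begin{itemize}
\item $v\in B_j$ and $X_j(v)\neq X_k(v)$ for some $j<k$;
\item $v=\ad_i(z)$ and $Z_i(z)\neq X_k(v)$ for some $i$;
\item $\gamma(z)$, and $Z_i(z)\neq\sg_i(z)$ for all $i$.
\end{itemize}
The second alternative is avoided for all $v,z$ only by the choice $Z_i(z)=X_k(\ad_i(z))$. For this choice, the other two alternatives describe exactly the failures of (A) and (B).

3. Choose one symbol $f_j$ from each of the $k$ blocks of $u\forall$. Also choose two existential symbols $e,e'$ of $w$, which may be among the $f_j$. The universal block contains an address $y$. Let $X_k$ be $f_k(y)$, and give the other chosen symbols the arguments $(v,z,y)$. For $j<k$, reserve a slice $D_j$ of $f_j$ and read $X_j(v)$ as $D_j(v,0,0)$.

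Put $y_0=v$ and $y_i=\ad_i(z)$ for $i=1,2,3$. By Lemma~\ref{lem:guard}, further slices of $e,e'$ force slices $T_0,\ldots,T_3$ such that $T_i$ is true when $y=y_i$. With existential bits $t_j$ and $c_i$, add the clauses
\[
y=0\to\big(t_j\leftrightarrow D_j(v,z,y)\big),\qquad
T_i(v,z,y)\to\big(c_i\leftrightarrow X_k(y)\big).
\]
The condition is that one of the following holds:
\begin{itemize}
\item $z=0$, and $v\in B_j$ and $t_j\neq c_0$ for some $j<k$;
\item $\gamma(z)$, and $c_i\neq\sg_i(z)$ for $i=1,2,3$.
\end{itemize}
Under any interpretation, the clauses force $c_i=X_k(y_i)$, and they force $t_j=X_j(v)$ if $z=0$. So the propositional part can be true only if (A) or (B) fails. Conversely, if the slices from Lemma~\ref{lem:guard} have their intended values, every such failure makes it true. These slices are existential, and their intended values do not depend on any other function. Hence the formula is true exactly if $x\in L$.\qed
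\end{proof}

\subsubsection*{A single universal block.}

Take three existential symbols $f_{12},f_{13},f_{23}$, which need not be adjacent in the prefix, and three tuples $\vec a_1,\vec a_2,\vec a_3$ of $d$ universal propositions each. The symbol $f_{ij}$ has the arguments $\vec a_i,\vec a_j$. A \emph{name} $T$ consists of six slices $T^{ij}(\vec a_i,\vec a_j)$, $i\neq j$, where $T^{ij}$ and $T^{ji}$ belong to the symbol with these two tuples.

A \emph{rule} is a clause over three $d$-bit variables $a,b,c$. It consists of literals on their bits and of at most one name literal for each of the pairs $\{a,b\},\{b,c\},\{a,c\}$. It translates into six clauses, one for each way of substituting $\vec a_1,\vec a_2,\vec a_3$ bijectively for $a,b,c$. None of them contains two slices of one symbol.

A name $P$ is \emph{unary} if the rule $P(a,b)\to P(a,c)$ is present. We then write $P(a)$. For a propositional formula $\delta$, an \emph{extended rule} has one of the forms
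\[
S(a,b)\land\delta(a,b)\to T(a,b),\qquad P(a)\land\delta(a,b)\to P'(b),
\]
where $S$ and $P$ may be negated.

\begin{lemma}\label{lem:triangle}
From a set $\mathcal R$ of rules and extended rules, and a distinguished name $E$, one can compute in logarithmic space a CNF with the following properties.
\begin{enumerate}
\item Suppose that relations on $\{0,1\}^d$ satisfy $\mathcal R$ and that $E$ is equality. Then the CNF holds for all $\vec a_1,\vec a_2,\vec a_3$ if every slice of a name is set to the respective relation and the auxiliary slices are chosen suitably.
\item If the CNF holds for all $\vec a_1,\vec a_2,\vec a_3$, then the six slices of each name are the same relation, $E$ is reflexive, and these relations satisfy $\mathcal R$.
\end{enumerate}
\end{lemma}

\begin{proof}
First remove the extended rules. One of the second form is replaced by $P(a,b)\land\delta(a,b)\to A(a,b)$ and $A(a,b)\to P'(b,c)$ for a new name $A$. One of the first form is unfolded, with new names as atoms. Each resulting implication $S'(a,b)\land\lambda(a,b)\to T'(a,b)$ is then replaced by the rule
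\[
S'(a,c)\land E(c,b)\land\lambda(a,b)\to T'(a,b).
\]
This rule entails the implication if $E$ is reflexive, and is equivalent to it if $E$ is equality.

Next add names $E_0,\ldots,E_d$ with $E_d=E$. Write $a[t]$ for the $t$-th bit of $a$. Add the rule $E_0(a,b)$ and, for $1\leq t\leq d$ and $\beta\in\{0,1\}$,
\[
E_{t-1}(a,c)\land E_{t-1}(c,b)\land a[t]=\beta\land b[t]=\beta\;\to\;E_t(a,b).
\]
For each name $T$ other than the $E_t$ with $t<d$, add
\[
E(b,c)\land T(a,b)\to T(a,c),\qquad E(b,c)\land T(b,a)\to T(c,a).
\]
The CNF is the translation of all these rules.

For 1, let $E_t$ be agreement on the first $t$ bits. For 2, induction on $t$ with $a=b=c$ shows that all six slices of $E_t$ are reflexive. Setting $b=c$ in the last two rules shows that two slices of $T$ coincide whenever their first or their second superscripts agree. This connects all six slices.\qed
\end{proof}

\begin{theorem}\label{thm:three}
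For every $u$, $\CNF(u\exists\exists\exists,\forall)$ is $\Lev(u\exists)$-hard.
\end{theorem}

\begin{proof}
We may assume that $u\exists$ is alternating of length $k$, and use Lemma~\ref{lem:nf}. The tuples $\vec a_i$ are codes. The symbols of $u$ are $X_1,\ldots,X_{k-1}$, each with argument $\ad_1(\vec a_1)$, and the last three symbols are $f_{12},f_{13},f_{23}$. Take unary names $P,F_1,F_2,F_3$ and names $T_1,T_2,T_3$. Apply Lemma~\ref{lem:triangle} to the following rules, where $i\in\{1,2,3\}$ and $\beta\in\{0,1\}$:
\begin{gather*}
P(a)\land\ad_1(a)=\ad_1(b)\;\to\;P(b),\\
(P(a)=\beta)\land\ad_1(a)=\ad_i(b)\land\sg_i(b)\neq\beta\land\gamma(b)\;\to\;F_i(b),\\
F_i(a)\land a=b\;\to\;T_i(a,b),\\
\neg T_1(a,b)\lor\neg T_2(b,c)\lor\neg T_3(c,a).
\end{gather*}
For $j<k$ add the two clauses expressing $\ad_1(\vec a_1)\in B_j\to(P^{12}\leftrightarrow X_j)$.

Fix $X_1,\ldots,X_{k-1}$. In a solution, the first rule gives $P(a)=X_k(\ad_1(a))$ for some function $X_k$, and the added clauses give (A). A code $z$ violating (B) would force $F_i(z)$, and hence $T_i(z,z)$, for all three $i$. This contradicts the last rule.

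Conversely, let $X_k$ satisfy (A) and (B). Put $P(a)=X_k(\ad_1(a))$. Let $F_i$ be the set of codes $z$ with $\gamma(z)$ and $X_k(\ad_i(z))\neq\sg_i(z)$, and let $T_i=\{(z,z)\mid z\in F_i\}$. The last rule could fail only at $a=b=c\in F_1\cap F_2\cap F_3$, which (B) excludes. The other rules hold by definition.\qed
\end{proof}

If the last block has only two symbols, they can no longer check (B) directly. They can, however, certify that a graph has no path. In CNF, the edges of this graph are stored in an existential symbol that is quantified \emph{before} the last universal one.

\begin{theorem}\label{thm:path}
$\SK(\exists\exists,\forall)$ is $\PSPACE$-hard and $\SK(\forall\exists\exists,\forall)$ is $\PiE{1}$-hard. If $u$ contains $\exists$, then $\CNF(u\forall\exists\exists,\forall)$ is $\Lev(u\forall)$-hard.
\end{theorem}

\begin{proof}
A directed graph has no path from a source to a target if and only if it has a \emph{separator}, that is, a set closed under edges that contains all sources and no target. Its existence is expressed by $\exists R\,\exists R'\,\forall a\,\forall b$ followed by the conjunction of
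\begin{align}
\mathrm{source}(a)&\to R(a), & \mathrm{target}(a)&\to\neg R(a),\label{eq:ends}\\
R(a)\land\mathrm{edge}(a,b)&\to R'(b), & R'(b)\land a=b&\to R(a).\label{eq:steps}
\end{align}
For the configuration graph of a polynomial space machine this gives the first claim, which is due to Fung and Tan \cite{ft}.

Now let $Q_1\ldots Q_k$ be alternating with $Q_k=\forall$, and let $L\in\Lev(Q_1\ldots Q_k)$. By Lemma~\ref{lem:nf} for the complement, $x\in L$ if and only if $Q_1X_1\ldots\forall X_k\,\neg\forall q\,\exists v\,\theta$. Let $q$ have $l$ bits. A vertex $a$ consists of an $(l+1)$-bit counter $\ct(a)$ and an address $\ad(a)$. For $\sigma\in\{0,1\}^k$ let $\delta_\sigma(a,b)$ be a propositional formula for
\[
\ct(a)<2^l\;\land\;\ct(b)=\ct(a)+1\;\land\;\theta(\ct(a),\ad(a),\sigma).
\]
There is an edge from $a$ to $b$ if $\delta_\sigma(a,b)$ holds for $\sigma=(X_j(\ad(a)))_{j\leq k}$. Sources have counter $0$ and targets have counter $2^l$. A path from a source to a target exists exactly if $\forall q\,\exists v\,\theta$. So (\ref{eq:ends}) and (\ref{eq:steps}) give a reduction for arbitrary matrices, and $k=1$ yields the second claim.

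For the third claim we have $k\geq2$. Quantify $f_{12}$ in place of $X_{k-1}$, and let $f_{13},f_{23}$ be the last two symbols. The tuples $\vec a_i$ are vertices, and the other $X_j$ have the argument $\ad(\vec a_1)$. Apply Lemma~\ref{lem:triangle} with a unary name $P$, names $T_\sigma$, and the rules
\begin{gather*}
P(a)\land\ad(a)=\ad(b)\to P(b),\\
(P(a)=\sigma_{k-1})\land\delta_\sigma(a,b)\to T_\sigma(a,b).
\end{gather*}
Take two further slices, $R(\vec a_1,\vec a_3)$ of $f_{13}$ and $R'(\vec a_2,\vec a_3)$ of $f_{23}$. The implications (\ref{eq:ends}) with $a=\vec a_1$ are clauses already. Replace (\ref{eq:steps}) by the clauses
\[
R\land T^{12}_\sigma\land\bigwedge_{j\neq k-1}(X_j=\sigma_j)\;\to\;R'\quad(\sigma\in\{0,1\}^k),
\qquad R'\land E^{12}\to R.
\]

Fix $X_1,\ldots,X_{k-2}$. Suppose that some $X_{k-1}$ admits a separator for every $X_k$. Put $P(a)=X_{k-1}(\ad(a))$, take the least $T_\sigma$, and choose all slices from the lemma as in its first part. This determines $f_{12}$ independently of $X_k$. Given $X_k$, set $R$ and $R'$ to a separator, ignoring $\vec a_3$. All clauses hold.

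Conversely, suppose that some $f_{12}$ can be completed to a solution for every $X_k$. By the second part of the lemma, $P^{12}$ defines a function $X_{k-1}$ on addresses. It depends on $f_{12}$ alone, and so not on $X_k$. Moreover, $E^{12}$ is reflexive, and $T^{12}_\sigma$ contains all pairs required by its rule. Hence, for each $X_k$ and any fixed $\vec a_3$, the set $\{a\mid R(a,\vec a_3)\}$ is a separator.\qed
\end{proof}

\section{Completeness of the fragments}\label{sec:complete}

\begin{proof}[of Theorem~\ref{thm:main}]
We use Lemma~\ref{lem:basic} throughout. In particular, arbitrary and DNF matrices are equivalent, lower bounds for CNF carry over to them, and $\Lev(w)$ is always an upper bound.

\emph{Rows 1--5.} By Lemma~\ref{lem:reduct} we may replace $w$ by $w^*$. The upper bounds for DNF in rows 1--4, and for CNF in row 4, follow from Lemma~\ref{lem:krom}. Those for CNF in rows 1--3 are Lemma~\ref{lem:phup} and Theorem~\ref{thm:conp}. Hardness for DNF in row 1 is that of the tautology problem. In rows 2 and 3, hardness follows from Theorem~\ref{thm:path} for DNF and from Lemma~\ref{lem:phlow} for CNF. In row 4 the prefix $u$ contains $\exists$, so Theorem~\ref{thm:path} applies. Row 5 is Theorem~\ref{thm:three}.

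\emph{Rows 6--11, DNF.} The upper bounds below $\Lev(w)$ are given by Lemma~\ref{lem:krom}. Row 6 is hard already without function symbols, and row 7 is hard by row 2. If $w$ ends with $\exists\exists\exists$, use Theorem~\ref{thm:three}. In all other cases apply Lemma~\ref{lem:two} to whichever of $w$ and $w^-$ ends with $\forall$.

\emph{Rows 6--11, CNF.} Rows 6--8 follow from Lemmas~\ref{lem:phup} and~\ref{lem:phlow} and the hardness of SAT. Row 9 follows from Theorems~\ref{thm:drop} and~\ref{thm:ea}.1. The upper bound in row 10 is Lemma~\ref{lem:krom}. For its lower bound, either $w$ contains two letters $\exists$ and Theorem~\ref{thm:ea}.3 applies, or $w=\forall^r\exists$ with $r\geq2$ and Theorem~\ref{thm:ea}.2 applies to $w^-$. A prefix in row 11 ends with $\exists\exists\exists$, ends with $\forall\forall$, or ends with $\exists\forall$ and contains two letters $\exists$. These cases are covered by Theorems~\ref{thm:three}, \ref{thm:ea}.2 and~\ref{thm:ea}.3.

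\emph{Rows 12--14.} Since $\pi$ contains both $\forall\exists$ and $\exists\forall$, Lemma~\ref{lem:two} settles DNF. For CNF, row 12 follows from Lemmas~\ref{lem:phup} and~\ref{lem:phlow}, and row 13 from Theorem~\ref{thm:drop} and row 9. In row 14, if $w$ ends with $\exists$, then
\[
\SK(w,\forall\exists)\red\CNF(w,\forall\exists)\red\CNF(w,\pi),
\]
and Lemma~\ref{lem:two} applies. Otherwise hardness follows from row 11.

\emph{Row 15.} By Lemma~\ref{lem:two}, $\SK(w,\exists\forall\exists)$ is $\Lev(w)$-hard. It reduces to $\CNF(w,\exists\forall\exists)$, and $\exists\forall\exists$ is a subsequence of $\pi$.\qed
\end{proof}

We can now read off the sharp forms of L\"uck's two theorems for Skolem functions. The statements for $u\forall$ are dual.

\begin{corollary}
Let $u\exists$ be alternating of length $k\geq1$.
\begin{enumerate}
\item $\CNF(u\exists\exists\exists,\forall)$ and $\DNF(u\exists\exists\exists,\forall)$, which use $k+2$ symbols, are $\Lev(u\exists)$-complete. If $|w|\leq k+1$ and $|\pi|=1$, then $\SK(w,\pi)\in\SigE{k-1}\cup\PiE{k-1}$.
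\item $\CNF(u\exists,\forall\exists)$ and $\DNF(u\exists,\forall\exists\forall)$ are $\Lev(u\exists)$-complete.
\item $\DNF(u\exists,\forall\exists)$ is $\Lev(u\exists)$-complete for $k\geq4$. For $k=1,2,3$ it is complete for $\PiP{3}$, $\PiE{1}$ and $\SigE{2}$, respectively.
\end{enumerate}
\end{corollary}

\begin{proof}
For 1, use row 5, and note that the exponential level in each of rows 3--5 is at most $|w^*|-2$. Claim 2 follows from row 14 and the duals of rows 8, 9 and 11. Claim 3 is the dual of the CNF entries in rows 8, 9 and 11.\qed
\end{proof}

\section{Conclusion}

When argument tuples are unrestricted, L\"uck's completeness theorem does not distinguish CNF from DNF. For Skolem functions with a fixed prefix this symmetry largely survives. Up to duality and passing to the reduct, the classes in Table~\ref{tab} differ only for a few short prefixes and for the two families $\forall^r\exists\exists$ and $\forall^r\exists\forall$.

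Both families have the same explanation. To compare exponentially many addresses, a CNF needs an auxiliary table that is forced to contain a relation such as equality. Our hardness proofs enforce such a table with two or three suitably placed existential symbols. In the two families they are not available, and Lemma~\ref{lem:shrink} shows that no fixed number of universal symbols can replace them.

The degree of the polynomial in that lemma grows with the number of regions. What is the complexity of $\CNF(\forall^r\exists\exists,\forall)$ if $r$ is part of the input? How does the classification change if nested function terms are allowed, or if a fixed prefix is combined with the Horn restriction of \cite{hklv21}?

\end{document}
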